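# Runge–Kutta Rules of Orders Five and Six with Asymptotically the Step Size of the Implicit Midpoint Rule in Real Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Midpoint iterations for fixed point and split feasibility problems can be analysed in Banach spaces because their steps are built from convex combinations. A Runge–Kutta method has this structure up to a step size $R$, called its radius of absolute monotonicity or SSP coefficient. For $s$ stages and order at least two, it is known that $R\le 2s$, with equality for the repeated implicit midpoint rule. It is also known that $R>0$ limits the order to six. We prove that the optimal radius for orders five and six is $2s-\Theta(s^{2/3})$ as $s\to\infty$. For order six, the deficit from $2s$ is at least $((2+\sqrt7)^{1/3}-o(1))s^{2/3}$. The methods we construct are diagonally implicit and can have any fixed order on linear problems with constant coefficients. With a weaker but still sublinear bound on the deficit, the same holds for variable coefficients. We apply the result to nonexpansive mappings and to $(\eta,0)$-demigeneralized mappings with $\eta\le0$.

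**Keywords:** midpoint method; Runge–Kutta method; nonexpansive mapping; demigeneralized mapping; strong stability preservation; Banach spaces

**MSC:** 65L06; 65L20; 47H09; 47J25

## 1. Introduction

Let $E$ be a real Banach space, let $C\subset E$ be nonempty, closed and convex, and let $T:C\to C$ be nonexpansive. The fixed point problem asks for a point of $F(T)=\{x:Tx=x\}$, that is, for an equilibrium of
$$x'=Tx-x.\tag{1}$$

In 2014, Alghamdi et al. [1] studied the implicit midpoint rule for (1) in the form
$$x_{n+1}=(1-t_n)x_n+t_nT\Big(\frac{x_n+x_{n+1}}2\Big).\tag{2}$$
A step size $h_n$ corresponds to $t_n=2h_n/(2+h_n)$, so (2) is a convex combination exactly when $h_n\le2$. Ke and Ma [2] treated viscosity versions. Marino et al. [3] replaced the unknown on the right by a predictor and, for a contraction $g$, considered
$$\begin{cases}\bar x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n,\\ x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)T(t_nx_n+(1-t_n)\bar x_{n+1}).\end{cases}\tag{3}$$
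Ugwunnadi, Jolaoso and Okeke [4] carried this construction to the dual variable. They used it, with a self-adaptive step size, for generalized split feasibility problems with demigeneralized mappings. In each of these works, convex combinations are what pass an estimate for $T$ to the whole step.

On the other hand, the choice of rule and the restriction on its step size can be studied for all Runge–Kutta methods at once. For $y'=f(t,y)$, an $s$-stage method $(A,b)$ started at time $0$ reads
$$y_i=x+h\sum_{j=1}^sa_{ij}f(c_jh,y_j),\qquad x^+=x+h\sum_{j=1}^sb_jf(c_jh,y_j),\tag{4}$$
where $c=A\mathbf 1$ and $\mathbf 1=(1,\dots,1)^\top$. For (1), this is a system of convex combinations when $h$ does not exceed the radius of absolute monotonicity $R(A,b)$ [5,6]. Kraaijevanger [5] showed that, for irreducible methods, this is the exact threshold for nonexpansiveness in all norms when $T$ may depend on time. He also showed that $R(A,b)>0$ limits the order to six, and to four for explicit methods.

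Let $R_{s,p}$ be the supremum of $R(A,b)$ over methods with at most $s$ stages and order at least $p$. Unrestricted step sizes are possible only for order one [7]. Ferracina and Spijker [8] and Ketcheson et al. [9] conjectured the values
$$R_{s,2}=2s,\qquad R_{s,3}=s-1+\sqrt{s^2-1}.\tag{5}$$
The first is attained by $s$ implicit midpoint steps, and Kocsis and Németh [10] proved it optimal among diagonally implicit methods. Very recently, Yu et al. [11] proved both formulas using phase-type distributions. Gottlieb et al. [12] also proved the first.

Much less is known for the two highest possible orders, where the internal stages must themselves be second-order accurate [5]. Numerical optimization with about ten stages gave $R/s$ near $1$ for order five and near $0.8$ for order six [9]. Related computations with higher linear order appear in [13]. This leads to the following question.

**Question A:** Does order five or six force the loss of a fixed fraction of the step size of the implicit midpoint rule? If not, how large is the loss?

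We show that no fixed fraction is lost, and that $2s-R_{s,p}$ has exact order $s^{2/3}$ for $p=5,6$. To our knowledge, even the limit of $R_{s,p}/s$ was unknown for these orders. The main tool is a correction scheme whose coefficients are the transition probabilities of a martingale with finite memory. With $O(L)$ stages it cancels errors of size $L^{3/2}$, while every stage stays second-order accurate. The converse bound starts from the correspondence of [11] and extends the variance bound of Aldous and Shepp [14], asymptotically, to higher moments.

## 2. Preliminaries

A number $r\ge0$ is *feasible* for $(A,b)$ if $I+rA$ is invertible and
$$P=rA(I+rA)^{-1},\qquad \pi^\top=rb^\top(I+rA)^{-1}$$
satisfy $P\ge0$, $\pi\ge0$, $P\mathbf 1\le\mathbf 1$ and $\pi^\top\mathbf 1\le1$ entrywise. The radius $R(A,b)$ is the supremum of the feasible numbers.

Throughout, "order $p$" means order at least $p$ for smooth problems. We use three further notions.

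- The method has *stage order two* if $Ac=c^2/2$ entrywise, $b^\top\mathbf 1=1$ and $b^\top c=1/2$.
- It has *linear order* $q$ if its stability function $\psi(z)=1+zb^\top(I-zA)^{-1}\mathbf 1$ equals $e^z+O(z^{q+1})$.
- It satisfies $(L_q)$ if, with $\Delta=\operatorname{diag}(c)$,
$$b^\top\Delta^{a_1}A\Delta^{a_2}\cdots A\Delta^{a_m}\mathbf 1=\int_{1>v_1>\dots>v_m>0}v_1^{a_1}\cdots v_m^{a_m}\,dv\tag{6}$$
for all integers $a_i\ge0$ with $\sum_i(a_i+1)\le q$.

By Taylor expansion, $(L_q)$ gives order $q$ on all linear systems $y'=B(t)y+g(t)$ with smooth coefficients. The forcing term is handled by appending a constant component to $y$.

**Lemma 1** ([11,12])**.** *A method of order two with at most $s$ stages has $R(A,b)\le2s$.*

**Lemma 2.** *Stage order two and $(L_6)$ imply order six.*

**Proof.** We use the rooted tree order conditions [15]. A branch with one or two vertices contributes the factor $c$ or $c^2/2$ to an elementary weight. It contributes the same polynomial to the corresponding exact iterated integral. In a tree with at most six vertices, no vertex carries two branches with three or more vertices each. Hence the condition for such a tree is a multiple of one of the conditions in $(L_6)$. $\square$

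### 2.1. Schemes

A *scheme* is a system
$$y_i=\Big(1-\sum_jP_{ij}\Big)x+\sum_jP_{ij}\hat y_j,\qquad x^+=\Big(1-\sum_j\pi_j\Big)x+\sum_j\pi_j\hat y_j,\tag{7}$$
where $\hat y_j=y_j+f(t_j,y_j)$, all combinations are convex, $P$ is lower triangular, and $P_{ii}\le1/2$. The *times* $t_i$ and the *length* $r$ are the values of $y_i$ and $x^+$ when $x=0$ and $f\equiv1$.

A scheme of length $r>0$ is the diagonally implicit method (4) with
$$h=r,\qquad rA=P(I-P)^{-1},\qquad rb^\top=\pi^\top(I-P)^{-1}.$$
In particular, $R(A,b)\ge r$.

We call a scheme *admissible* if its stages and output are exact whenever $f$ is an affine function of $t$ alone. This is the same as stage order two. The following constructions produce admissible schemes.

**(S1)** Run two admissible schemes in succession. Lengths and numbers of stages add.

**(S2)** Take a convex combination of the outputs of admissible schemes with the same input and length. Numbers of stages add.

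**(S3)** From a stage $y$, take a trapezoidal step of length $2\mu\le2$:
$$y_{\rm new}=\frac{(1-\mu)y+\mu\hat y+\mu\hat y_{\rm new}}{1+\mu}.$$
This costs one stage. Thus $n$ steps of length two, started from the input, use $n+1$ stages.

### 2.2. An algebra of errors

Fix $q\ge6$. Let $\mathcal A$ be the real algebra of polynomials in noncommuting letters $K_0,K_1,\dots$, where $K_a$ has *weight* $a+1$ and words of weight greater than $q$ are set to zero. We make the remaining words an orthonormal basis, with norm $|\cdot|$. Since $\mathcal A$ is finite dimensional, $|zw|\le M|z||w|$. The letter $M$ denotes constants that may depend on $q$.

Put $K(t)=\sum_aK_at^a$ and define $\mathcal A$-valued polynomials by
$$U'=UK,\quad U(0)=1,\qquad B=UKU^{-1},\qquad Y_k=U^{-1}U^{(k)}.$$
Then
$$U'=BU,\qquad Y_0=1,\qquad Y_{k+1}=KY_k+Y_k'.\tag{8}$$
Write $Y_3(t)=\sum_aG_at^a$, so that $G_a$ is homogeneous of weight $a+3$. Let $\mathcal I$ be the left ideal generated by the $G_a$. By (8), it contains all coefficients of $Y_k$ for $k\ge3$.

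Let $\theta_t$ be the automorphism of $\mathcal A$ given by $\theta_tK(u)=K(t+u)$. It preserves $\mathcal I$. If $z$ has weight $j$, then the coefficient of $t^i$ in $\theta_tz$ has weight $i+j$.

Let $\chi:\mathcal A\to\mathbb R[\lambda]/(\lambda^{q+1})$ be the homomorphism that sends $K_0$ to $\lambda$ and the other letters to zero. Then $\chi\theta_t=\chi$ and $\chi G_0=\lambda^3$.

Apply a scheme of length $r$ to $y'=B(t)y$ with input $1$. By nilpotency, the stage equations have a unique solution. We write the output as $U(r)\mathcal E$ and call $\mathcal E$ the *error* of the scheme.

**Lemma 3.**

*(i) If $p\le q$ and $\mathcal E-1$ has no terms of weight at most $p$, then $(L_p)$ holds. If $\chi\mathcal E=1$, the method has linear order $q$.*

*(ii) A scheme of length $r$ and error $\mathcal E_1$, followed by one of error $\mathcal E_2$, has error $\theta_r(\mathcal E_2)\mathcal E_1$. In (S2), errors combine convexly.*

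*(iii) An admissible scheme has $\mathcal E\in1+\mathcal I$.*

**Proof.** (i) The coefficient $B_a$ of $t^a$ in $B(t)$ has weight $a+1$ and equals $K_a$ plus words with more letters. Hence the words in the $B_a$ of weight at most $q$ form a basis of $\mathcal A$. The coefficients of $B_{a_1}\cdots B_{a_m}$ in the output and in $U(r)$ are the two sides of (6), multiplied by the same power of $r$. For the second claim, note that $\chi\mathcal E=e^{-r\lambda}\psi(r\lambda)$.

(ii) We have $\theta_tU(u)=U(t)^{-1}U(t+u)$ and $\theta_tB(u)=U(t)^{-1}B(t+u)U(t)$. Apply $\theta_t$ to the stage equations of a scheme of length $r'$ and error $\mathcal E_2$. This shows that, started at time $t$ with input $U(t)z$, it returns $U(t+r')\theta_t(\mathcal E_2)z$. The claim about (S2) is immediate.

(iii) Modulo $\mathcal I$, the polynomial $U$ is quadratic. By admissibility, the differences $D_i=y_i-U(t_i)$ therefore satisfy
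$$D_i\equiv r\sum_ja_{ij}B(t_j)D_j\pmod{\mathcal I}.$$
Iterating $q+1$ times gives $D_i\in\mathcal I$. The output equation then gives $x^+-U(r)\in\mathcal I$. $\square$

For $L\ge1$, let $\delta_L$ be the automorphism $K_a\mapsto L^{-a-1/2}K_a$. Let $\mathcal I_\infty$ be the left ideal generated by the coefficients $G_a^\infty$ of $K(t)^3$.

**Lemma 4.**

*(i) $L^{k/2}\delta_LY_k(Lu)=K(u)^k+O(L^{-1/2})$ as polynomials in $u$, with no remainder for $k\le1$.*

*(ii) As $L\to\infty$, the unit sphere of $\delta_L\mathcal I$ converges to that of $\mathcal I_\infty$ in the Hausdorff distance.*

*(iii) $|\delta_L\theta_tz|\le ML^{-3/2}(1+t/L)^{q-3}|z|$ for $z\in\mathcal I$ and $t\ge0$.*

*(iv) $|\delta_Lz|\le L^{-j/2}|z|$ if $z$ is homogeneous of weight $j$.*

**Proof.** Denote the left side of (i) by $\tilde Y_k$. By (8), $\tilde Y_{k+1}=K\tilde Y_k+L^{-1/2}\tilde Y_k'$, which proves (i).

The space $\mathcal I$ is spanned by the elements $wG_a$ of weight at most $q$, where $w=K_{a_1}\cdots K_{a_m}$ is a word. By (i),
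$$L^{a+3/2+\sum_i(a_i+1/2)}\,\delta_L(wG_a)\longrightarrow wG_a^\infty .$$
These limits span $\mathcal I_\infty$. They are linearly independent because they involve disjoint sets of words. This proves (ii), and also (iii) for $t=0$. The general case of (iii) follows from $\delta_L\theta_t=\theta_{t/L}\delta_L$. Finally, (iv) holds because $a+1/2\ge(a+1)/2$. $\square$

### 2.3. A representation of the stability function

The next lemma combines the Markov chain interpretation of [11] with the classical loop-erasure decomposition (see [16]). It applies to fully implicit methods.

**Lemma 5.** *Let $r>0$ be feasible for a method with at most $s$ stages. There is a random function $\Psi$, lying in the convex hull of finitely many functions analytic near $0$, such that $e^{s\Psi}$ is always the moment generating function of a probability law and, for $z$ near $0$,*
$$\psi\Big(\frac{rz}{1-z}\Big)=\mathbb E\,(1-\Psi(z))^{-s}.\tag{9}$$

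**Proof.** Consider the Markov chain with initial weights $\pi$ and transition matrix $P$, where missing mass goes to an absorbing state. Since $P$ is substochastic and $I-P$ is invertible, $P$ has spectral radius less than one. Let each visit to a transient state last an independent exponential time of mean one, and let $\tau$ be the absorption time. With $w=1/(1-z)$,
$$\mathbb Ee^{z\tau}=1-\pi^\top\mathbf 1+w\pi^\top(I-wP)^{-1}(I-P)\mathbf 1=\psi(r(w-1)).$$

For a set $D$ of transient states and $i\in D$, put
$$F_i^D(z)=\mathbb E_i[e^{z\tau};\text{ the chain stays in }D\text{ until absorption}].$$
Let $g(z)=\mathbb E_i[e^{z\sigma};\text{ the chain returns to }i\text{ without leaving }D]$, where $\sigma$ runs from the end of the first visit to the start of the second. Then $g(0)<1$ and
$$(1-z-g(z))F_i^D(z)=1-(P\mathbf 1)_i+\sum_{j\in D\setminus\{i\}}P_{ij}F_j^{D\setminus\{i\}}(z).$$
Moreover,
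$$1-z-g(z)=(1-g(0))(1-\Psi_i^D(z)),\qquad \Psi_i^D(z)=\frac{z+g(z)-g(0)}{1-g(0)}.$$
Every nonnegative combination of the $\Psi_i^D$ is the cumulant generating function of a shifted compound Poisson law.

By induction on $|D|$, the function $\mathbb Ee^{z\tau}$ is a finite nonnegative combination of products $\prod_{l=1}^s(1-\Psi_l)^{-1}$, where each $\Psi_l$ is some $\Psi_i^D$ or zero. Setting $z=0$ shows that the combination is convex.

Now $s$ independent exponential variables of mean one can be written as $\Gamma d_1,\dots,\Gamma d_s$. Here $\Gamma$ is gamma distributed with shape $s$, and $d$ is independent of $\Gamma$ and uniform on the simplex. Hence
$$\prod_{l=1}^s(1-\Psi_l)^{-1}=\mathbb E\Big(1-\sum_ld_l\Psi_l\Big)^{-s}.$$
Choose a product at random according to its coefficient and set $\Psi=\sum_ld_l\Psi_l$. $\square$

## 3. Results

**Theorem 1.** *For each integer $q\ge6$ there is a constant $M_q$ such that, for all sufficiently large $s$, there are diagonally implicit methods of order six and stage order two, with at most $s$ stages, of each of the following kinds:*

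*(i) with linear order $q$ and $R(A,b)\ge2s-M_qs^{2/3}$;*

*(ii) satisfying $(L_q)$, with $R(A,b)\ge2s-M_qs^{1-1/(2q-3)}$.*

*Conversely, over all Runge–Kutta methods,*
$$\liminf_{s\to\infty}\frac{2s-R_{s,5}}{s^{2/3}}\ge1,\qquad \liminf_{s\to\infty}\frac{2s-R_{s,6}}{s^{2/3}}\ge(2+\sqrt7)^{1/3}.\tag{10}$$
*In particular, $R_{s,p}=2s-\Theta(s^{2/3})$ for $p=5$ and $p=6$.*

**Remark 1.** Almost all stages of the methods in (i) and (ii) are trapezoidal steps of length two. Their accumulated error is removed by the schemes of the following proposition. Its proof uses a discrete analogue of the normal martingales of [17], together with a convex hull argument in the spirit of cubature on Wiener space [18].

**Proposition 1.** *There are $c_0,M_0,L_0>0$, depending only on $q$, with the following property. For every integer $L\ge L_0$ and every $z\in\mathcal I$ with $|\delta_Lz|\le c_0$, some admissible scheme of length $2L$ with at most $M_0L$ stages has error exactly $1+z$.*

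**Proof.** Fix a unit vector $\ell\in\mathcal I_\infty$. In Steps 1–4 we construct, for all large $L$, admissible schemes of length $2L$ with $O(L)$ stages whose errors $\mathcal E_L$ satisfy
$$\sup_L|\delta_L\mathcal E_L|<\infty,\qquad \liminf_{L\to\infty}\langle\ell,\delta_L\mathcal E_L-1\rangle>0.\tag{11}$$

*Step 1: A random walk.* Let $m+3$ be the largest number of letters in a word occurring in $\ell$, and put
$$Q(v_1,\dots,v_{m+1})=\langle\ell,K(v_1)\cdots K(v_m)K(v_{m+1})^3\rangle.$$
The coefficients of $Q$ are the numbers $\langle\ell,wG_a^\infty\rangle$, where $w$ has $m$ letters. The $(m+3)$-letter component of $\ell$ is a nonzero element of the span of these $wG_a^\infty$, so $Q\ne0$. Choose a sign $\sigma$ and disjoint nondegenerate closed intervals $H_1>\dots>H_{m+1}$ in $(1,2)$ such that $\sigma Q>0$ on $H_1\times\dots\times H_{m+1}$.

For $1\le j\le L$, put $u_j=2-(j-1)/L$, and say that $j$ lies in *block* $k$ if $u_j\in H_k$. Fix $\varepsilon\in(0,1/2]$. We define random variables $X_1,\dots,X_L$ successively. Let $S_k$ be the sum of the $X_j$ in block $k$, and put
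$$\gamma_j=\begin{cases}\sigma\prod_{k=1}^m\operatorname{sgn}S_k,& j\text{ in block }m+1,\\0,&\text{otherwise,}\end{cases}$$
with $\operatorname{sgn}0=0$. Given the past, $X_j$ has the following law.

- If $\gamma_j=0$, it takes each of the values $\pm\varepsilon$ with probability $1/(2\varepsilon^2L)$.
- If $\gamma_j=\pm1$, it equals $2\gamma_j\varepsilon$ with probability $1/(6\varepsilon^2L)$ and $-\gamma_j\varepsilon$ with probability $1/(3\varepsilon^2L)$.
- With the remaining probability it equals zero.

Writing $\mathbb E_{j-1}$ for expectation given the past, we have
$$\mathbb E_{j-1}X_j=0,\quad \mathbb E_{j-1}X_j^2=\frac1L,\quad \mathbb E_{j-1}X_j^3=\frac{\varepsilon\gamma_j}L,\quad |X_j|\le2\varepsilon.\tag{12}$$

Let $N$ be the first index at which $\lceil\varepsilon^{-4}\rceil$ nonzero increments have occurred, or $L$ if there is no such index. The expected number of nonzero increments is at most $\varepsilon^{-2}$, so
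$$\mathbb P(N<L)\le\varepsilon^2.\tag{13}$$

*Step 2: The scheme.* For $0\le j\le N$, let the *state* consist of $j$ and the ordered list of the nonzero increments so far, each labelled by its block if it has one. The state determines whether the walk has stopped, and the law of the next state. For each $j$, the number of states is bounded independently of $L$.

Assign to each state the time
$$t_j=2L-j+\sqrt L\,(X_1+\dots+X_j).$$
For large $L$, all these times lie in $[0,3L]$.

We now attach a value $y_j$ to each state. Run one chain of trapezoidal steps of length two from the input across $[0,3L]$. For each stopped state, compute $y_N$ at time $t_N$ by at most one further step (S3) from this chain. For the other states, in decreasing order of the index, put
$$y_{j-1}=\mathbb E_{j-1}\big[y_j+f(t_j,y_j)\big].\tag{14}$$
The output is $y_0$.

Each equation (14) is a finite convex combination, so this is a deterministic scheme with $O(L)$ stages. With $\xi=\sqrt LX_j$ we have $t_j-t_{j-1}=\xi-1$, and (12) gives
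$$\mathbb E_{j-1}[(\xi-1)+1]=0,\qquad \mathbb E_{j-1}\big[\tfrac12(\xi-1)^2+(\xi-1)\big]=0.$$
The first identity shows that the assigned times are the times of the scheme, so its length is $2L$. The second shows that it is admissible.

*Step 3: Its error.* For $f(t,y)=B(t)y$, iterating (14) gives
$$\mathcal E_L=\mathbb E[F_1F_2\cdots F_N\mathcal E_*],$$
where $\mathcal E_*=U(t_N)^{-1}y_N$ and
$$F_j=U(t_{j-1})^{-1}\big(U(t_j)+U'(t_j)\big)=1+\sum_{k=1}^qp_k(\sqrt LX_j)\,Y_k(t_{j-1}).$$
Here $p_k(\xi)=(\xi-1)^k/k!+(\xi-1)^{k-1}/(k-1)!$ by Taylor's formula. In particular,
$$p_1=\xi,\qquad p_2=\frac{\xi^2-1}2,\qquad p_3=\frac{\xi^3-3\xi+2}6.$$
By Lemmas 3 and 4(iii), $\delta_L\mathcal E_*$ is a product of $O(L)$ factors $1+O(L^{-3/2})$. Hence $\delta_L\mathcal E_*=1+O(L^{-1/2})$, uniformly over the stopped states.

In the rest of this step, constants are independent of $\varepsilon$, and $L$ is sufficiently large in terms of $\varepsilon$. Define $\rho_j$ by
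$$\delta_LF_j=1+K(u_j)X_j+\rho_j\quad(j\le N),\qquad \rho_j=0\quad(j>N).$$
For $j\le N$, the difference $t_{j-1}/L-u_j$ tends to zero uniformly as $L\to\infty$. Also,
$$L^{-k/2}|p_k(\sqrt LX_j)|\le M(L^{-k/2}+|X_j|^k),$$
and the terms with $k=1,2$ have conditional mean zero. Thus (12) and Lemma 4(i) give
$$\mathbb E_{j-1}\rho_j=\frac{\varepsilon\gamma_j}{6L}K(u_j)^3\,1_{\{j\le N\}}+O\Big(\frac{\varepsilon^2}L\Big),\qquad \mathbb E_{j-1}|\rho_j|^2\le\frac{M\varepsilon^2}L.\tag{15}$$

With factors ordered from left to right, put
$$\Pi_j=\prod_{i\le j}(1+K(u_i)X_i+\rho_i),\qquad \Pi_j^0=\prod_{i\le j}(1+K(u_i)X_i).$$
Expanding the squares and using (12) and (15), we obtain
$$\mathbb E|\Pi_j|^2\le\Big(1+\frac ML\Big)\mathbb E|\Pi_{j-1}|^2,$$
$$\mathbb E|\Pi_j-\Pi_j^0|^2\le\Big(1+\frac ML\Big)\mathbb E|\Pi_{j-1}-\Pi_{j-1}^0|^2+\frac{M\varepsilon^2}L\mathbb E|\Pi_{j-1}|^2.$$
Consequently, for $j\le L$,
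$$\mathbb E|\Pi_j|^2+\mathbb E|\Pi_j^0|^2\le M,\qquad \mathbb E|\Pi_j-\Pi_j^0|^2\le M\varepsilon^2.\tag{16}$$

In particular, $\delta_L\mathcal E_L=\mathbb E\Pi_N+O(L^{-1/2})$ is bounded. Moreover,
$$\mathbb E\Pi_N-1=\sum_{j=1}^L\mathbb E[\Pi_{j-1}\,\mathbb E_{j-1}\rho_j].$$
Insert (15), replace $\Pi_{j-1}$ by $\Pi_{j-1}^0$, and remove the indicator. By (13), (16) and the Cauchy–Schwarz inequality, each of these operations costs $O(\varepsilon^2)$. Therefore
$$\delta_L\mathcal E_L-1=\frac\varepsilon{6L}\sum_{j\text{ in block }m+1}\mathbb E[\gamma_j\Pi_{j-1}^0]\,K(u_j)^3+O(\varepsilon^2).\tag{17}$$

*Step 4: The sign of the main term.* The process $\Pi_j^0$ is a martingale, and $\gamma_j$ is known at the end of block $m$. Up to that point the increments are independent and have a common symmetric law. Hence, for $j$ in block $m+1$,
$$\mathbb E[\gamma_j\Pi_{j-1}^0]=\sigma V_1\cdots V_m,\qquad V_k=\mathbb E\Big[\operatorname{sgn}S_k\prod_{i\text{ in block }k}(1+K(u_i)X_i)\Big].$$

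The element $V_k$ has no constant term. By exchangeability, its one-letter part is $\mathbb E|S_k|$ times the average of $K(u_i)$ over block $k$. Since $\ell$ contains no word with more than $m+3$ letters, only these one-letter parts contribute to the inner product of $\ell$ with the main term of (17). That inner product therefore equals
$$\frac\varepsilon6\cdot\frac{\#(\text{block }m+1)}L\cdot\prod_{k=1}^m\mathbb E|S_k|$$
multiplied by an average of values of $\sigma Q$ on $H_1\times\dots\times H_{m+1}$.

For $k\le m$ we have $\mathbb ES_k^2\to|H_k|$ and $\mathbb ES_k^4\le3+\varepsilon^2\le4$. Hölder's inequality gives $\mathbb E|S_k|\ge\frac12(\mathbb ES_k^2)^{3/2}$. It follows that
$$\liminf_{L\to\infty}\langle\ell,\delta_L\mathcal E_L-1\rangle\ge c_1\varepsilon-M\varepsilon^2,$$
where $c_1>0$ does not depend on $\varepsilon$. Fixing a small $\varepsilon$ proves (11).

*Step 5: Exact correction.* By (11), there is $c_\ell>0$ such that $\langle\ell',\delta_L\mathcal E_L-1\rangle\ge c_\ell$ for all large $L$ and all $\ell'$ in a fixed neighbourhood of $\ell$ in $\mathcal A$. Finitely many such neighbourhoods cover the unit sphere of $\mathcal I_\infty$. By Lemma 4(ii), they also cover the unit sphere of $\delta_L\mathcal I$ for large $L$.

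We thus have a fixed finite number of schemes and a constant $c_0>0$ such that the vectors $v_i=\delta_L\mathcal E_L^{(i)}-1$ satisfy
$$\max_i\langle\ell',v_i\rangle\ge c_0\quad\text{for every unit vector }\ell'\in\delta_L\mathcal I.$$
By Lemma 3(iii), the $v_i$ lie in $\delta_L\mathcal I$. By the separation theorem, their convex hull contains the ball of radius $c_0$ about zero in that space. Construction (S2) now gives the required scheme. $\square$

**Proof of Theorem 1.** Let $1+e$ be the error of one trapezoidal step of length two, so that $e\in\mathcal I$. We divide the proof into three parts.

*Part I: Proof of (i).* Let $n$ be large and put $L=\lceil\Lambda n^{2/3}\rceil$, where $\Lambda\ge1$ is chosen below. Run four correction schemes of length $2L$, with errors $1+z_0,\dots,1+z_3$, and place $n$ trapezoidal steps of length two between consecutive ones. The corrections start at the times $\tau_\nu=\nu(2L+2n)$, $0\le\nu\le3$. The trapezoidal steps start at times $t_1,\dots,t_{3n}\in[\tau_0,\tau_3]$. The implied constants in the estimates for the $z_\nu$ will not depend on $\Lambda$.

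Write $\equiv$ for equality modulo terms of weight at least seven. In this sense $\theta_te$ is a cubic polynomial in $t$. Lagrange interpolation at the equally spaced points $\tau_\nu$ gives numbers $\omega_\nu=O(n)$ such that
$$\sum_{i=1}^{3n}\theta_{t_i}e\equiv\sum_{\nu=0}^3\omega_\nu\theta_{\tau_\nu}e.$$

First take $z_\nu=-\omega_\nu e$. By Lemma 3(ii), the total error $\mathcal E$ is an ordered product of the factors $1+\theta_{t_i}e$ and $1+\theta_{\tau_\nu}z_\nu$. The terms linear in $e$ cancel through weight six. The weight-three part of $e$ is a multiple of $G_0$, and terms with three factors have weight at least nine. Therefore
$$\mathcal E\equiv1+\beta G_0^2,\qquad \beta=O(n^2).$$
Subtract $\beta G_0^2$ from $z_0$. Then $\mathcal E\equiv1$.

Next, $\chi\mathcal E=(1+\chi z_0)W$, where
$$W=(1+\chi e)^{3n}\prod_{\nu=1}^3(1-\omega_\nu\chi e).$$
As a power series in $\chi e$, the inverse $W^{-1}$ has $i$-th coefficient $O(n^i)$. Since $\chi e=O(\lambda^3)$, its coefficient of $\lambda^j$ is $O(n^{j/3})$. Together with $\mathcal E\equiv1$, this gives
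$$W^{-1}-(1+\chi z_0)=\sum_{j=7}^q\zeta_j\lambda^j,\qquad \zeta_j=O(n^{j/3}).$$
Add $\sum_j\zeta_jK_0^{j-3}G_0$ to $z_0$. Now $\mathcal E\equiv1$ and $\chi\mathcal E=1$.

Each $z_\nu$ lies in $\mathcal I$, and its part of weight $j$ is $O(n^{j/3})$. By Lemma 4(iv), $|\delta_Lz_\nu|\le M\Lambda^{-3/2}$. For a large fixed $\Lambda$, Proposition 1 therefore supplies all four corrections.

By Lemmas 2 and 3, the composite method has order six, stage order two and linear order $q$. Its length is at least $6n$, and it has at most $3(n+1)+4M_0L$ stages. Take the largest $n$ for which this number is at most $s$. Then $6n\ge2s-M_qs^{2/3}$.

*Part II: Proof of (ii).* Put $L=\lceil\Lambda n^{1-1/(2q-3)}\rceil$, with $n$ so large that $L\le n$. Use one correction with error $1+z$, followed by $n$ trapezoidal steps. The total error is $D(1+z)$, where $D$ is a product of $n$ factors $1+\theta_te$ with $t\le4n$. By Lemma 4(iii), the sum of the norms $|\delta_L\theta_te|$ is at most
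$$MnL^{-3/2}(n/L)^{q-3}\le M\Lambda^{-(q-3/2)}.$$
For a large fixed $\Lambda$, the element $z=D^{-1}-1\in\mathcal I$ therefore satisfies $|\delta_Lz|\le c_0$. With this choice the total error is $1$, so $(L_q)$ holds, and Lemma 2 gives order six. The length is at least $2n$, and there are at most $n+1+M_0L$ stages. Choosing $n$ maximal as before proves (ii).

*Part III: Proof of (10).* Let $k\ge4$ be even. Consider methods of linear order $k$ with at most $s$ stages and feasible numbers $r$, along a sequence $s\to\infty$ for which
$$\frac{2s-r}{s^{2/3}}\longrightarrow\kappa<\infty.$$
By Lemma 1 these ratios are nonnegative. It suffices to show that $\kappa\ge1$ when $k=4$, and that $\kappa^3\ge2+\sqrt7$ when $k=6$.

Put $a=r/s$ and $z=\zeta s^{-1/3}$. With $\Psi$ from Lemma 5, set $\Phi(\zeta)=s\Psi(z)-rz$. There is a real random variable $Z$ with $\mathbb E[e^{\zeta Z}\mid\Psi]=e^{\Phi(\zeta)}$, so that
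$$\mathbb Ee^{\zeta Z}=\sum_{i\ge0}\frac{\mathbb E\Phi^i}{i!}.\tag{18}$$
On the other hand, $1-\Psi=1-az-\Phi/s$. Thus (9) and the binomial series give
$$(1-az)^s\,\psi\Big(\frac{rz}{1-z}\Big)=\sum_{i\ge0}\frac{s(s+1)\cdots(s+i-1)}{s^i(1-az)^i}\,\frac{\mathbb E\Phi^i}{i!}.\tag{19}$$

We compare the coefficients of $\zeta^j$ for $j\le k$. Only terms with $i\le k$ contribute, because $\Phi(0)=0$. The coefficient of $\zeta^j$ in $\Phi^i$ is a fixed combination of products of conditional cumulants of $Z$, of total order $j$. By Hölder's inequality, its absolute value is at most $M\,\mathbb E[|Z|^j\mid\Psi]$. The additional factors in (19) are $1+O(s^{-1/3})$, coefficient by coefficient in $\zeta$. Hence, through degree $k$, the coefficients of (18) and (19) differ by at most
$$Ms^{-1/3}(1+\mathbb EZ^k).\tag{20}$$

Through degree $k$, the logarithm of the left side of (19) is
$$\sum_{j=2}^kr\Big(1-\frac{a^{j-1}}j\Big)s^{-j/3}\zeta^j.$$
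Since $a\to2$, this tends to $\kappa\zeta^2-\frac23\zeta^3$. Applying (20) in degree $k$ shows that $\mathbb EZ^k$ is bounded. Applying it again shows that the moments of $Z$ through order $k$ converge to the derivatives at zero of $\exp(\kappa\zeta^2-\frac23\zeta^3)$. The first of these derivatives are
$$(m_0,\dots,m_6)=(1,\ 0,\ 2\kappa,\ -4,\ 12\kappa^2,\ -80\kappa,\ 120\kappa^3+160).$$

Limits of moment matrices are positive semidefinite. Direct calculation gives
$$\det(m_{i+j})_{i,j=0}^2=16(\kappa^3-1),\qquad \det(m_{i+j})_{i,j=0}^3=768(\kappa^6-4\kappa^3-3).$$
For $k=4$, the first determinant gives $\kappa\ge1$. For $k=6$, the second gives $\kappa^3\ge2+\sqrt7$. This proves (10).

The last assertion of the theorem follows from (i), (10) and $R_{s,6}\le R_{s,5}$. $\square$

The main result has the following consequences. The first follows from Lemma 1 and Theorem 1(i).

**Corollary 1.** *For every $p$ with $2\le p\le6$, we have $\lim_{s\to\infty}R_{s,p}/s=2$.*

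Next we return to the setting of [1–4], using the standard convexity argument of [5,6]. In a smooth, strictly convex and reflexive space, let $J$ be the normalized duality mapping and put $\phi(v,x)=\|v\|^2-2\langle v,Jx\rangle+\|x\|^2$. A mapping $T$ with $F(T)\neq\emptyset$ is $(\eta,0)$-*demigeneralized* if
$$2\langle x-v,Jx-JTx\rangle\ge(1-\eta)\phi(x,Tx)\quad\text{for all }x\text{ and all }v\in F(T).$$

**Corollary 2.** *For large $s$, take the sixth-order method constructed in Theorem 1(i) with $q=6$, and let $0<h\le2s-M_6s^{2/3}$.*

*(a) Let $C$ be a nonempty, closed and convex subset of a real Banach space, and let $T:C\to C$ be nonexpansive. For each $x\in C$, the stage equations for (1) have a unique solution in $C$. The map $x\mapsto x^+$ is a nonexpansive self-map of $C$ that fixes every point of $F(T)$.*

*(b) Let $E$ be smooth, strictly convex and reflexive, and let $T:E\to E$ be $(\eta,0)$-demigeneralized with $\eta\le0$. Every solution of*
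$$Jy_i=Jx+h\sum_ja_{ij}(JTy_j-Jy_j),\qquad Jx^+=Jx+h\sum_jb_j(JTy_j-Jy_j)$$
*satisfies $\phi(v,x^+)\le\phi(v,x)$ for all $v\in F(T)$.*

**Proof.** Let $r\ge h$ be the length of the scheme and put $\mu=h/r$.

(a) The equations have the form (7) with $\hat y=(1-\mu)y+\mu Ty$. Since $P_{ii}\le1/2$, the contraction principle solves them one at a time. For two inputs $x,\tilde x$, induction gives
$$\|y_i-\tilde y_i\|\le(1-P_{ii})\|x-\tilde x\|+P_{ii}\|y_i-\tilde y_i\|.$$
Hence the stages and the output are nonexpansive in $x$. If $x\in F(T)$, they all equal $x$.

(b) For $v\in F(T)$,
$$\phi(v,Ty)=\phi(v,y)+\phi(y,Ty)-2\langle y-v,Jy-JTy\rangle\le\phi(v,y).$$
The function $w\mapsto\phi(v,J^{-1}w)$ is convex. The same induction, applied to (7) in $E^*$, proves the claim. $\square$

## 4. Numerical Examples

The two exact calculations below illustrate the design of the correction. They are not used in the proofs.

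**Example 1.** For the scalar equation $y'=\lambda y$, a trapezoidal step of length two has error
$$e^{-2\lambda}\frac{1+\lambda}{1-\lambda}=1+\tfrac23\lambda^3+O(\lambda^5).$$
A step (14) with increment $\xi_j=\sqrt LX_j$ contributes the factor $F_j=(1+\lambda)e^{(\xi_j-1)\lambda}$. Take $L$ such steps, with bounded increments of conditional mean zero and conditional variance one, and put $S=\sum_j\xi_j$. Then
$$\mathbb E[F_1\cdots F_L]=1+\frac{\mathbb ES^3+2L}6\lambda^3+\frac{\mathbb ES^4-3L^2-6L}{24}\lambda^4+O(\lambda^5).$$
This factor cancels $n$ trapezoidal errors through degree four exactly when
$$\mathbb ES^3=-4n-2L,\qquad \mathbb ES^4=3L^2+6L.\tag{21}$$
The Cauchy–Schwarz inequality gives $(\mathbb ES^3)^2\le L(\mathbb ES^4-L^2)$, so (21) requires
$$(4n+2L)^2\le2L^3+6L^2.$$
Thus $L$ must be at least of order $n^{2/3}$. For $n=1000$, the inequality requires $L\ge213$.

**Example 2.** Suppose that the increments in Example 1 are independent. From $\mathbb E\xi_j^4\ge1+(\mathbb E\xi_j^3)^2$ we obtain
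$$\mathbb ES^4-3L^2\ge\frac{(\mathbb ES^3)^2}L-2L.$$
Now (21) requires $L\ge2(1+\sqrt2)n$, which means $L\ge4829$ for $n=1000$. Independent increments therefore need a number of steps proportional to $n$. This is why the skewness of the walk in Proposition 1 depends on its past.

## 5. Conclusions

We have answered Question A. As the number of stages grows, the optimal step size for orders five and six falls short of that of the repeated implicit midpoint rule by $\Theta(s^{2/3})$. Hence every order from two to six has the same asymptotic step size per stage. This remains true if any fixed order is also required on linear problems with smooth variable coefficients.

The results are asymptotic. The constants $M_q$ come from a compactness argument, and we make no claim of efficiency for small $s$. We have not determined the exact coefficients of $s^{2/3}$, nor whether the exponent in Theorem 1(ii) is optimal for $q\ge7$.
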